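# Lower bounds for gradient-free sampling: evaluation complexity, spectral gaps and random walk Metropolis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from a density on $\mathbb R^d$ whose potential is smooth and strongly convex with condition number $\kappa$, using only values of the potential. For large $d$ and $2\le\kappa\le d^{1/250}$, we show that every algorithm needs $\Omega(d\sqrt\kappa\log d)$ values in the worst case to reach total variation error $1/2$. The bound already holds for centred Gaussian targets, where it is sharp. For fixed $\kappa\ge2$, the $\mathcal O(d\log d)$ bound of Andrieu, Lee, Power and Wang for random walk Metropolis is therefore of optimal order among all gradient-free algorithms. In the same range of $\kappa$, we show that for invariant Markov kernels on $\mathbb R^d$ using at most $k$ values per step, the best worst-case right spectral gap over these Gaussians has order $\min\{1,\ k/(\kappa d)+k^2/(\kappa d^2)\}$.

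## 1 Introduction

### 1.1 Results for gradient-free algorithms

Fix $0<m\le L$ and put $\kappa=L/m$. Let $\mathcal U$ be the class of $m$-strongly convex, $L$-smooth potentials on $\mathbb R^d$ with $\min U=U(0)=0$, and write $\pi_U\propto\exp(-U)$. The quadratic members of $\mathcal U$ form the class $\mathcal U_{\rm G}$, whose targets are centred Gaussians.

Andrieu et al. (2024, Theorems 1 and 49) prove two bounds for the Random-Walk Metropolis (RWM) chain with proposal variance $1/(2Ld)$, uniformly over $\mathcal U$. Its spectral gap is at least $3.6\times10^{-5}/(\kappa d)$, and it mixes from $\mathcal N(0,L^{-1}I)$ in $\mathcal O(\kappa d\log(\kappa d))$ steps. They also show that no other polynomial scaling of the proposal variance improves the dependence of the gap on $d$. Each step costs one value of $U$. We ask how much could be gained by using these values in any other way.

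A *gradient-free algorithm with budget $k$* draws a random seed, evaluates $U$ exactly at $k$ successive points, and returns $Y\in\mathbb R^d$. Each point, and the output, is a measurable function of the seed and the values seen so far. The algorithm knows $d$, $m$ and $L$, and its memory and computation are unrestricted. Adaptive, unadjusted, non-reversible and ensemble methods are all included.

**Theorem 1.** *There are universal constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $2\le\kappa\le d^{1/250}$. For every gradient-free algorithm with budget*
$$k\le c\cdot d\cdot\sqrt\kappa\cdot\log d,$$
*there is $U\in\mathcal U_{\rm G}$ such that $\|{\rm Law}(Y)-\pi_U\|_{\rm TV}\ge0.99$.*

For fixed $\kappa\ge2$, sampling from $\mathcal U$ with error $1/2$ thus has complexity $\Theta(d\log d)$, and RWM attains it. Throughout the stated range, the RWM bound can be improved by at most a factor of order $\sqrt\kappa$.

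Theorem 1 is sharp on $\mathcal U_{\rm G}$. There $\mathcal O(\sqrt\kappa\log d)$ gradients suffice (Chewi et al., 2024), and $2d$ values give a gradient exactly.

Our second result concerns a single transition. A *gradient-free kernel with budget $k$* is an algorithm as above which is also given a state $x\in\mathbb R^d$ and the value $U(x)$. Its output has law $P_U(x,\cdot)$. We call it *exact* if $P_U$ is $\pi_U$-invariant for every $U\in\mathcal U_{\rm G}$. For a $\pi$-invariant kernel $P$, reversible or not, set
$$\operatorname{Gap_R}(P)=\inf_f\frac{\mathbb E[(f(Y)-f(X))^2]}{2\operatorname{Var}_\pi(f)},\qquad X\sim\pi,\quad Y\sim P(X,\cdot).$$

**Theorem 2.** *There are universal constants $c,C>0$ and $d_0$ with the following property. Let $d\ge d_0$, $2\le\kappa\le d^{1/250}$ and $k\ge1$, and put*
$$\Gamma=\min\left\{1,\ \frac{k}{\kappa d}+\frac{k^2}{\kappa d^2}\right\}.$$

1. *Every exact gradient-free kernel with budget $k$ satisfies $\inf_{U\in\mathcal U_{\rm G}}\operatorname{Gap_R}(P_U)\le C\,\Gamma$.*
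2. *Some gradient-free kernel with budget $k$ is $\pi_U$-reversible for every $U\in\mathcal U$ and satisfies $\inf_{U\in\mathcal U_{\rm G}}\operatorname{Gap_R}(P_U)\ge c\,\Gamma$.*

In particular, when $k\le d$, taking $k$ steps of RWM maximizes the worst-case gap over all of $\mathcal U$, up to a universal factor. The competitors include preconditioned Crank–Nicolson, multiple-try, delayed-rejection and slice samplers with at most $k$ evaluations per step. On Gaussians, a better order of gap per evaluation becomes available once $d\ll k\le d\sqrt\kappa$.

Both lower bounds on cost have the same source. With $j$ products by the precision matrix, one can apply polynomials of degree $j$ to a vector. With $jd$ scalar evaluations there are $jd$ rounds of adaptivity, so the algebraic degree can be far larger than $j$. We show that for a random precision matrix the contribution of degree $n$ nevertheless has mean square at most $(8j)^n/n!$. Only degrees of order $j$ matter.

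### 1.2 Roadmap

Section 2 proves this degree bound for arbitrary adaptive linear measurements of a Gaussian matrix. Section 3 constructs the targets, and Section 4 proves Theorem 1. Section 5 proves Theorem 2 and discusses the assumptions. Two routine estimates are deferred to Appendix B.

### 1.3 Related work

The closest lower bounds count gradient queries. Chewi et al. (2024) obtain $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$ for Gaussians, using a reduction to block Krylov methods and polynomial approximation. Zhou and Suzuki (2026) obtain the sharp order over a polynomial range of $\kappa$, and Dogariu (2026) treats parallel queries. For general strongly log-concave targets at fixed $\kappa$, Zou and Wang (2026) find the complexity $\exp((\log d)^{1/2+o(1)})$. These bounds do not exceed $d$. Indeed, $d$ gradients determine a quadratic, so Theorem 1 cannot be obtained by replacing each value with a gradient.

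Pozza and Zanella (2025) show that selecting among $k$ proposals improves the gap by at most a factor $k$ over the corresponding single-proposal chain. Pozza and Zanella (2026) bound the gap of a particular finite-difference sampler and construct better ones. Theorem 2 makes no structural assumption on the kernel. The positive results for RWM have been extended to other targets by Liu and Tong (2026) and Andrieu and Power (2026).

Several ideas below are borrowed. Deformed Wigner matrices are the hard instances of Simchowitz et al. (2018) for matrix–vector queries. Kacham and Woodruff (2023) use spiked Gaussian matrices to bound the number of rounds of linear measurements. Lemma 5 is the usual Schwinger–Dyson calculation (see Haagerup and Thorbjørnsen, 2005), and the matrix $B_t$ in it has the shape found in the Ihara–Bass formula (Bass, 1992). A joint Gaussian tilt is also used to handle initial points by Zou and Wang (2026). The main new step is Lemma 6.

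### 1.4 Notation

The letters $c,C$ denote positive universal constants which may change between occurrences. Appendix A lists the remaining conventions.

## 2 Adaptive measurements of a Gaussian matrix

Equip the real symmetric $d\times d$ matrices with the Frobenius inner product. Let $G$ be $\sigma$ times a standard Gaussian vector in this space, where $\sigma^2=2/(d+1)$. This is the Gaussian orthogonal ensemble (GOE), normalized so that $\mathbb EG^2=I$.

Let $\operatorname{dist}(G)$ be the Kolmogorov distance between the empirical spectral distribution of $G$ and the semicircle law $\mu_{\rm sc}$ on $[-2,2]$. By Erdős et al. (2012, Theorem 2.2), for large $d$,
$$\mathbb P\big(\|G\|\le2+d^{-1/2},\ \operatorname{dist}(G)\le d^{-2/3}\big)\ge1-1/d.\tag{1}$$

For $|z|<1$ define
$$f_z(\lambda)=\frac1{1+z^2-z\lambda},\qquad R(z)=f_z(G).$$
On $[-2,2]$ we have $f_z=\sum_{n\ge0}z^n\mathsf u_n$, where the Chebyshev polynomials $\mathsf u_n$ of the second kind are orthonormal for $\mu_{\rm sc}$. Hence
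$$\int f_zf_w\,{\rm d}\mu_{\rm sc}=\frac1{1-zw}.\tag{2}$$

Consider $k\le d(d+1)/2$ adaptively chosen measurements $\langle A_t,G\rangle$. Let $\mathcal F_t$ be generated by an independent seed and the first $t$ answers, so that $A_t$ is $\mathcal F_{t-1}$-measurable. By Gram–Schmidt we may take the $A_t$ orthonormal, replacing a redundant measurement by a new direction.

Write
$$\xi_t=\sigma^{-1}\langle A_t,G\rangle,\qquad\Xi_t=\sigma\xi_tA_t,\qquad M_t=\sum_{s\le t}\Xi_s,\qquad\Sigma_t=\sigma^2\sum_{s\le t}A_s^2.$$
By induction, given $\mathcal F_t$, the matrix $G-M_t$ is $\sigma$ times a standard Gaussian vector in $\{A_1,\dots,A_t\}^\perp$. In particular, $\xi_t$ is standard normal and independent of $\mathcal F_{t-1}$.

Define matrix polynomials by $Q_0=0$ and
$$Q_t(z)=Q_{t-1}(z)+z\big(\Xi_t+\Xi_tQ_{t-1}(z)+Q_{t-1}(z)\Xi_t\big).\tag{3}$$
The coefficient $Q_t^{(n)}$ of $z^n$ is real and symmetric.

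**Theorem 3.** *Let $k\le jd$ with $j\ge1$. Then*
$$\mathbb E\|Q_k^{(n)}\|_{\rm F}^2\le\frac{(8j)^n}{n!},\qquad n\ge1.\tag{4}$$
*If $u,v$ are $\mathcal F_k$-measurable unit vectors and $\min\{|\operatorname{Im}z|,1-|z|\}\ge\eta>0$, then*
$$\mathbb E\min\big\{1,\ |u^\top(R(z)-I-Q_k(z))v|\big\}\le Cj^2\eta^{-8}d^{-1/4}.\tag{5}$$

*Proof.* Each $Q_t^{(n)}$ is a martingale in $t$, and $Q^{(1)}_t=M_t$. For $n\ge2$, the $t$-th increment has mean square at most $4\sigma^2\mathbb E\|Q_{t-1}^{(n-1)}\|_{\rm F}^2$. Induction gives $\mathbb E\|Q_t^{(n)}\|_{\rm F}^2\le(4\sigma^2)^n\binom tn$, and (4) follows because $\sigma^2k\le2j$. The bound (5) follows from Lemmas 5 and 6. ∎

For the rest of this section we fix $z$ as in the theorem and omit it from the notation. We compare both $R$ and $I+Q_k$ with $B_k^{-1}$, where
$$B_t=I+K_t,\qquad K_t=-zM_t+z^2\Sigma_t.$$

**Lemma 4.** *The following hold almost surely.*

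1. *$0\preceq\Sigma_t\preceq I$ and $\|\Sigma_t\|_{\rm F}^2\le2j$.*
2. *$\|B_t^{-1}\|\le\eta^{-2}$ and $\|R\|\le\sup_{\mathbb R}|f_z|\le\eta^{-2}$.*
3. *For a set $\mathcal I$ of indices and complex matrices $Z,Z'$, we have $\sum_{t\in\mathcal I}\|ZA_tZ'\|_{\rm F}^2\le\|Z\|_{\rm F}^2\|Z'\|_{\rm F}^2$. The linear map $Z\mapsto\sum_{t\in\mathcal I}A_tZA_t$ has Hilbert–Schmidt norm $|\mathcal I|^{1/2}$.*

*Proof.* Complete $A_1,\dots,A_k$ to an $\mathcal F_k$-measurable orthonormal basis of the symmetric matrices. Every such basis satisfies
$$\sigma^2\sum_{\text{all }t}A_tZA_t=\frac{\operatorname{Tr}(Z)I+Z^\top}{d+1}.\tag{6}$$
Taking $Z=I$ gives $\Sigma_t\preceq I$. Therefore $\|\Sigma_t\|_{\rm F}^2\le\operatorname{Tr}\Sigma_t\le2j$.

For a complex unit vector $v$, put $s=v^*\Sigma_tv\in[0,1]$. Then
$$|v^*B_tv|\ge|z|\cdot|\operatorname{Im}(z^{-1}+sz)|=|z|\cdot|\operatorname{Im}z|\cdot(|z|^{-2}-s)\ge\eta^2.$$
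The same calculation with $s=1$ bounds $f_z$.

The map $A\mapsto ZAZ'$ has Hilbert–Schmidt norm $\|Z\|_{\rm F}\|Z'\|_{\rm F}$, and the tensors $A_t\otimes A_t$ are orthonormal. This proves the last part. ∎

**Lemma 5.** *$\mathbb E|u^\top(R-B_k^{-1})v|\le Cj\eta^{-8}d^{-1/2}$.*

*Proof.* Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and $\bar R=\mathbb E_kR$. The derivative of $R$ in the direction $A$ is $zRAR$. For any $\mathcal F_k$-measurable matrix $Z$, the Gaussian Poincaré inequality therefore gives
$$\mathbb E_k|\langle Z,R-\bar R\rangle|^2\le\sigma^2\eta^{-8}\|Z\|_{\rm F}^2.\tag{7}$$
Given $\mathcal F_{t-1}$, the matrix $\mathbb E_tR$ is a $\sigma\eta^{-4}$-Lipschitz function of $\xi_t$ in Frobenius norm. Summing the variances of the martingale increments,
$$\mathbb E\|\bar R-\mathbb ER\|_{\rm F}^2\le k\sigma^2\eta^{-8}.\tag{8}$$
The function $f_z$ has total variation $\pi\sup|f_z|$ on $\mathbb R$. By (1), and (2) with $w=0$,
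$$\mathbb E|d^{-1}\operatorname{Tr}R-1|\le C\eta^{-2}d^{-1/2}.\tag{9}$$
Rotation invariance gives $\mathbb ER=rI$ for a scalar $r$, and (9) also bounds $|r-1|$.

Gaussian integration by parts in the unobserved coordinates yields
$$\mathbb E_k[(G-M_k)R]=z\sigma^2\sum_{t>k}\mathbb E_k[A_tRA_tR]=z(I-\Sigma_k)\bar R+z\,\mathbb E_k[\Theta R],$$
where $\Theta=\sigma^2\sum_{t>k}A_t(R-I)A_t$. Taking $\mathbb E_k$ in $(1+z^2-zG)R=I$ now gives
$$B_k\bar R=I+z^2\,\mathbb E_k[\Theta R].\tag{10}$$

To bound $\Theta$, let $\mathcal S(Z)=\sigma^2\sum_{t\le k}A_tZA_t$. This map has Hilbert–Schmidt norm $\sigma^2\sqrt k$. By (6),
$$\Theta=\frac{\operatorname{Tr}(R-I)I+R-I}{d+1}-(r-1)\Sigma_k-\mathcal S(R-\bar R)-\mathcal S(\bar R-\mathbb ER).$$
The first two terms have expected operator norm at most $C\eta^{-2}d^{-1/2}$. Applying (7) to each entry gives $\|\mathcal S(R-\bar R)\|_2\le\sigma^3\sqrt k\,\eta^{-4}$. By (8), $\|\mathcal S(\bar R-\mathbb ER)\|_2\le\sigma^3k\eta^{-4}$.

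Thus $\mathbb E\|\Theta\|\le Cj\eta^{-4}d^{-1/2}$, and (10) gives $\mathbb E\|\bar R-B_k^{-1}\|\le Cj\eta^{-8}d^{-1/2}$. We conclude by (7) with $Z=uv^\top$. ∎

The next lemma shows that (3) approximately inverts $B_t$. A Grönwall estimate would amplify the errors by $\exp(Cj)$ and confine us to $j\lesssim\log d$. The contraction (15) avoids this loss.

**Lemma 6.** *$\mathbb E\min\{1,\|I+Q_k-B_k^{-1}\|\}\le Cj^2\eta^{-7}d^{-1/4}$.*

*Proof.* Put $F_t=B_t(I+Q_t)-I$, so that $F_0=0$ and
$$B_tQ_t=F_t-K_t.\tag{11}$$

*The error equation.* In displays for increments, $B,K,Q,F$ are taken at time $t-1$, and $A,\xi,\Xi$ at time $t$. We have
$$\Delta B=-z\Xi+z^2\sigma^2A^2,\qquad\Delta Q=z\Xi(I+Q)+zQ\Xi.$$
Expand $\Delta F=\Delta B\,(I+Q)+B\,\Delta Q+\Delta B\,\Delta Q$ and use (11). The terms $\pm zK\Xi$ cancel, leaving
$$\Delta F=zF\Xi+zK\Xi Q-z^2\Xi Q\Xi+z^2\sigma^2(1-\xi^2)A^2(I+Q)+z^2\sigma^2A^2\Delta Q.\tag{12}$$

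*Stopping.* Let $\tau$ be the first time at which $\|F_t\|_{\rm F}>1$ or $\|M_t\|_{\rm F}^2>8j$. Until the last paragraph of the proof, we stop all processes at $\tau$ by replacing $A_t$ with $A_t\mathbf 1_{\{t\le\tau\}}$. This preserves (12) and the upper bounds in Lemma 4.

By (11), whenever $A_t\ne0$ we have
$$\|K_s\|_{\rm F},\ \|Q_s\|_{\rm F}\le b:=6\sqrt j\,\eta^{-2}\qquad\text{for all }s<t.$$
In particular, $\|\Delta Q\|_{\rm F}\le3b\sigma|\xi|$.

*The second and third terms of (12).* Divide time into at most $2j\sqrt d$ blocks of length $\ell=\lceil\sqrt d\,\rceil$. Let $t_-$ be the largest multiple of $\ell$ smaller than $t$. Orthogonality of martingale increments gives
$$\|K_{t-1}-K_{t_-}\|_2+\|Q_{t-1}-Q_{t_-}\|_2\le Cb\sigma\sqrt\ell\le Cbd^{-1/4}.$$
By Lemma 4(3), the sum of $\|K_{t_-}A_tQ_{t_-}\|_{\rm F}^2$ over one block is at most $b^4$. Consequently,
$$\sigma^2\sum_t\mathbb E\|K_{t-1}A_tQ_{t-1}\|_{\rm F}^2\le C\sigma^2\big(j\sqrt d\,b^4+kb^4d^{-1/2}\big)\le Cjb^4d^{-1/2}.\tag{13}$$

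Likewise, the sum of $A_tQ_{t_-}A_t$ over any part of one block has Frobenius norm at most $b\sqrt\ell$. The drift $V_t=-z^2\sigma^2\sum_{s\le t}A_sQ_{s-1}A_s$ therefore satisfies
$$\Big\|\max_t\|V_t\|_{\rm F}\Big\|_2\le C\sigma^2\big(j\sqrt d\,b\sqrt\ell+kbd^{-1/4}\big)\le Cjbd^{-1/4}.\tag{14}$$

*The contraction.* By (12), $W_t=F_t-V_t$ is a square-integrable martingale with increments
$$zW_{t-1}\Xi+zV_{t-1}\Xi+zK\Xi Q+z^2\sigma^2(1-\xi^2)\big(A^2(I+Q)+AQA\big)+z^2\sigma^2A^2\Delta Q.$$
Each of these five terms is a martingale difference. Since $A_t$ is $\mathcal F_{t-1}$-measurable, $W_{t-1}A_t=\mathbb E_{t-1}[W_kA_t]$. Jensen's inequality and $\Sigma_k\preceq I$ give
$$\Big\|\sum_tW_{t-1}\Xi_t\Big\|_2^2=\sigma^2\sum_t\mathbb E\|W_{t-1}A_t\|_{\rm F}^2\le\mathbb E\operatorname{Tr}(W_k\Sigma_kW_k^*)\le\|W_k\|_2^2.\tag{15}$$

The sums of the second and third terms are controlled by (14) and (13). The last two terms have $\|\cdot\|_2$-norm at most $Cb\sigma^2$ at each step. Hence
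$$(1-|z|)\|W_k\|_2\le C\big(j^{3/2}b+j^{1/2}b^2\big)d^{-1/4}\le Cj^2\eta^{-4}d^{-1/4}.$$
By Doob's inequality and (14),
$$\Big\|\max_t\|F_t\|_{\rm F}\Big\|_2\le\delta:=Cj^2\eta^{-5}d^{-1/4}.$$

*Removing the stopping.* Chebyshev's inequality gives $\mathbb P(\sigma^2\sum_{t\le k}\xi_t^2>8j)\le1/d$. Thus $\mathbb P(\tau\le k)\le\delta+1/d$. Off this event the original and stopped processes agree, and $\|I+Q_k-B_k^{-1}\|=\|B_k^{-1}F_k\|\le\eta^{-2}\|F_k\|_{\rm F}$. ∎

## 3 A family of Gaussian targets

The following assumption holds in the remainder of the paper. All $o(1)$ terms are uniform in $\kappa$ and in the algorithm.

**Assumption 7.** *With $a=1/250$, we have $2\le\kappa\le d^a$, and $d$ exceeds a sufficiently large universal constant.*

Let $\epsilon=\min\{0.9,3\kappa^{-1/2}\}$ and $\theta=1-\epsilon$. Then $\theta\ge0.1$ and $\kappa^{-1/2}\le\epsilon\le3\kappa^{-1/2}$. Define
$$H_G=(1+\theta^2)I-\theta G,\qquad\mathcal G=\big\{G:\ \|G\|\le2+\epsilon^2/2,\ \operatorname{dist}(G)\le d^{-1/2}\big\}.$$

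For $G\in\mathcal G$ the spectrum of $H_G$ lies in $[\epsilon^2/2,4]$. If $\epsilon=0.9$, it lies in $[0.76,1.26]$. In either case it lies in a fixed interval whose endpoints have ratio at most $\kappa$. Rescaling space by a known constant does not affect our problem, so we may assume that
$$U_G(x)=\tfrac12x^\top H_Gx$$
belongs to $\mathcal U_{\rm G}$ for all $G\in\mathcal G$. We write $\pi_G$ for its target.

Evaluating $U_G(x)$ amounts to measuring $\langle xx^\top,G\rangle$. We extend an algorithm's decision rules to all sequences of answers, so that it can also be run when $G\notin\mathcal G$.

We shall use the resolvent on the grid
$$J=2\lfloor d^a\rfloor,\qquad\phi_l=(2l-1)\pi/J,\qquad w_l=\theta e^{i\phi_l},\qquad1\le l\le J.$$
These points satisfy the condition of Theorem 3 with $\eta=d^{-a}/10$.

**Definition 8 (Typical point).** A point $x$, with direction $\hat x=x/|x|$, is *typical for $G$* if
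$$\big||x|^2/d-1\big|\le d^{-1/10}\qquad\text{and}\qquad\max_l\Big|\hat x^\top R(w_l)\hat x-\frac1{1-\theta w_l}\Big|\le d^{-1/10}.$$

**Lemma 9.** *If $G\in\mathcal G$, then $X\sim\pi_G$ is typical with probability at least $1-d^{-1/10}$.*

*Proof.* Let $w\in\{0,w_1,\dots,w_J\}$. On $|\lambda|\le2+\epsilon^2/2$, the supremum and total variation of $f_wf_\theta$ are at most $C\eta^{-2}\epsilon^{-2}\le Cd^{3a}$.

The mean of $X^\top R(w)X/d$ is $d^{-1}\operatorname{Tr}(f_wf_\theta)(G)$. By (2), it is within $Cd^{3a-1/2}$ of $1/(1-\theta w)$. The variance is at most $Cd^{6a-1}$. By Chebyshev's inequality and a union bound, all $J+1$ errors are at most $d^{-1/5}$ with the stated probability. It remains to divide by $|X|^2/d$, which is the case $w=0$, and to use $|1-\theta w_l|\ge\epsilon$. ∎

For a polynomial $p(z)=\sum p_nz^n$, let $\|p\|_\rho=\sum\rho^n|p_n|$ with $\rho=1000$. This norm is submultiplicative.

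**Corollary 10.** *In the setting of Theorem 3, let $1\le j\le d^a$. The real polynomial $p_{uv}(z)=u^\top(I+Q_k(z))v$ satisfies $\mathbb E\|p_{uv}\|_\rho^2\le e^{Cj}$ and*
$$\mathbb P\Big(\max_l|u^\top R(w_l)v-p_{uv}(w_l)|>d^{-1/10}\Big)\le d^{-1/10}.$$

*Proof.* By (4) and the Minkowski and Cauchy–Schwarz inequalities,
$$\big(\mathbb E\|p_{uv}\|_\rho^2\big)^{1/2}\le\sum_{n\ge0}\Big(\frac{(8\rho^2j)^n}{n!}\Big)^{1/2}\le\sqrt2\,e^{8\rho^2j}.$$
By (5), Markov's inequality and a union bound, the probability is at most $Cd^{11a-1/4+1/10}\le d^{-1/10}$. ∎

To separate these polynomials from $1/(1-\theta z)$, define for $0\le N<J$
$$\Lambda_Nf=\frac1J\sum_le^{-iN\phi_l}f(w_l).$$
For a power series $p$ convergent in the unit disc, $\Lambda_Np=\sum_{n\ge0}(-1)^n\theta^{N+nJ}p_{N+nJ}$. Therefore
$$|\Lambda_Np|\le\rho^{-N}\|p\|_\rho,\qquad\Lambda_N\Big[\frac1{1-\theta z}\Big]=\frac{\theta^{2N}}{1+\theta^{2J}}\ge\frac{\theta^{2N}}2.\tag{16}$$

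## 4 Evaluation complexity

*Proof of Theorem 1.* Let $N$ be the largest integer with $\theta^{2N}\ge d^{-1/20}$. Since $\epsilon\le\log(1/\theta)\le3\epsilon$, we have $N\asymp\sqrt\kappa\log d$ and $N<J$. Put $j=c_1N$ for a small universal constant $c_1$, so that $1\le j\le d^a$.

Run an algorithm with budget at most $jd$ on $U_G$, with $G$ drawn from the GOE. Apply Corollary 10 with $u=v=\hat Y$, chosen arbitrarily if $Y=0$, and call the polynomial $p$. If $Y$ is typical and the approximation in the corollary holds, then (16) gives
$$\rho^{-N}\|p\|_\rho\ge\tfrac12\theta^{2N}-2d^{-1/10}\ge\tfrac14\theta^{2N}.$$
As $\rho\theta^2\ge10$, this forces $\|p\|_\rho\ge10^N/4$. For small enough $c_1$,
$$\mathbb P(Y\text{ is typical for }G)\le d^{-1/10}+4e^{Cc_1N}10^{-N}=o(1).$$

By (1), $\mathbb P(G\in\mathcal G)\ge1/2$. Hence there is a fixed $G\in\mathcal G$ for which the output is typical with probability $o(1)$. By Lemma 9, the typical set has $\pi_G$-measure $1-o(1)$. ∎

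*Remark 11.* The same order of lower bound applies to the worst-case expected number of evaluations needed for error $1/2$. Stopping an algorithm at ten times this number adds at most $0.1$ to its error.

## 5 Spectral gaps of gradient-free kernels

### 5.1 Spectral gap upper bounds

The first part of Theorem 2 follows from two propositions. We write $\|P\|_0$ for the operator norm of $P$ on ${\rm L}^2_0(\pi)$.

**Proposition 12.** *Let an exact gradient-free kernel have budget $k$ with $k+1\le jd$, where $1\le j\le4\sqrt\kappa$. Then $\operatorname{Gap_R}(P_U)\le Cj^2/\kappa$ for some $U\in\mathcal U_{\rm G}$.*

**Proposition 13.** *Let an exact gradient-free kernel have budget $k$ with $k+1\le4d$. Then $\|P_U\|_0\ge c$ for some $U\in\mathcal U_{\rm G}$.*

*Proof of Theorem 2(1).* For $k\ge d\sqrt\kappa$, use $\operatorname{Gap_R}\le2$. For $d\le k\le d\sqrt\kappa$, use Proposition 12.

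Suppose $k<d$, and let $\gamma=\inf_{U\in\mathcal U_{\rm G}}\operatorname{Gap_R}(P_U)$. The lazy kernel $\tilde P_U=({\rm Id}+P_U)/2$ satisfies
$$\|\tilde P_Uf\|_2^2\le\tfrac12\|f\|_2^2+\tfrac12\langle f,P_Uf\rangle\le(1-\gamma/2)\|f\|_2^2,\qquad f\in{\rm L}_0^2(\pi_U).$$
With $t=\lceil d/k\rceil$, the exact kernel $\tilde P_U^t$ uses at most $t(k+1)\le4d$ values, including the initial one. It satisfies $\|\tilde P_U^t\|_0\le e^{-t\gamma/4}$.

Proposition 13 gives $t\gamma\le C$, and Proposition 12 gives $1-e^{-t\gamma/4}\le C/\kappa$. Together these imply $t\gamma\le C/\kappa$. ∎

A stationary kernel starts from a sample of the target, and this sample carries information about $G$. The next lemma removes its effect by subtracting a multiple of the initial direction from the final one.

Draw $G$ from the probability measure proportional to
$$\mathbf 1_{\mathcal G}(G)\det(H_G)^{-1/2}\,{\rm GOE}({\rm d}G).$$
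Then draw $X\sim\pi_G$ and $Y\sim P_{U_G}(X,\cdot)$.

**Lemma 14.** *Suppose the kernel is exact, $k+1\le jd$ and $1\le j\le d^a$. There are a real random variable $s$, a random real polynomial $q$ with $\mathbb E\|q\|_\rho\le e^{Cj}$, and an event $\Omega$ of probability at least $1-Cd^{-1/10}$ with the following property. On $\Omega$, both $X$ and $Y$ are typical, and $h=\hat Y-s\hat X$ satisfies*
$$\max_l|h^\top R(w_l)h-q(w_l)|\le(1+s^2)d^{-1/20}.\tag{17}$$

*Proof.* Given $G$, both $X$ and $Y$ have law $\pi_G$, so Lemma 9 applies to each. Condition on $X=x$ with $||x|^2/d-1|\le d^{-1/10}$. For other $x$, set $s=0$ and $q=0$.

The determinant in the prior cancels the normalizing constant of $\pi_G$. Completing the square shows that the conditional law of $G$ is that of
$$G_0+\theta'\hat x\hat x^\top,\qquad G_0\sim{\rm GOE},\qquad\theta'=\theta|x|^2/(d+1),\tag{18}$$
conditioned to lie in $\mathcal G$. Here $|\theta'-\theta|\le2d^{-1/10}$. By Lemma 16, the conditioning event has probability at least $1/2$. At the cost of a factor two, it suffices to bound $\mathbb E\|q\|_\rho$ and the failure probability of (17) under (18) without conditioning.

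Under this law the kernel makes at most $jd$ linear measurements of $G_0$. Write $R_0(z)=f_z(G_0)$. Corollary 10 provides polynomials $p_1$ and $p_2$ approximating $\hat x^\top R_0\hat Y$ and $\hat Y^\top R_0\hat Y$. Applied with no measurements, it also shows that $\hat x^\top R_0\hat x$ is approximated by $1$. With probability at least $1-3d^{-1/10}$, all three errors are at most $d^{-1/10}$ on the grid.

The Sherman–Morrison formula reads
$$h^\top R(z)h=h^\top R_0(z)h+\frac{z\theta'\,(\hat x^\top R_0(z)h)^2}{1-z\theta'\,\hat x^\top R_0(z)\hat x}.$$
Choose $s=p_1(1/\theta)$ and
$$q(z)=p_2(z)-2sp_1(z)+s^2+\frac{z\theta\,(p_1(z)-s)^2}{1-z\theta}.$$
The choice of $s$ cancels the pole, so $q$ is a polynomial. On the grid, $\|R_0\|\le\eta^{-2}$ and $|1-z\theta|\ge\epsilon$. The left side of (17) is therefore at most
$$C(1+s^2)\eta^{-4}\epsilon^{-2}d^{-1/10}\le(1+s^2)d^{-1/20}.$$

Finally, $\rho\theta\ge2$ implies $\|(z^n-\theta^{-n})/(1-z\theta)\|_\rho\le\rho^n$. Hence $\|(p_1-s)/(1-z\theta)\|_\rho\le\|p_1\|_\rho$, and also $|s|\le\|p_1\|_\rho$. It follows that $\|q\|_\rho\le\|p_2\|_\rho+C\|p_1\|_\rho^2$, whose mean is at most $e^{Cj}$. ∎

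*Proof of Proposition 12.* Apply Lemma 14. Choose $N=\lceil Cj\rceil$ so that $\zeta=2^{-N}\|q\|_\rho$ has mean at most one.

For $\phi\in(0,\pi)$ and $w=\theta e^{i\phi}$, the matrix $\operatorname{Im}[wR(w)]=\operatorname{Im}(w+w^{-1}-G)^{-1}$ is positive definite. Let $D_\phi$ be its square root. On $\Omega$, at grid angles in $(0,\pi)$, both $|D_\phi\hat X|^2$ and $|D_\phi\hat Y|^2$ are within $d^{-1/10}$ of
$$g(\phi)=\operatorname{Im}\frac w{1-\theta w}=\frac{\theta\sin\phi}{(1-\theta^2)^2+4\theta^2\sin^2(\phi/2)}.$$
Note that $g(\phi)\sin(\phi/2)\le1/(2\theta)\le5$.

Define
$$S(\phi)=\frac{|D_\phi h|^2}{1+s^2},\qquad S_N(\phi)=\frac1{1+s^2}\sum_{n=1}^Nq_{n-1}\theta^n\sin n\phi.$$
We have $|\sin n\phi|\le n|\sin\phi|$ and $\sum_{n>N}n|q_{n-1}|\le\zeta$. On $\Omega$, at the same grid angles, (17) therefore gives
$$0\le S\le2(g+1),\qquad|S-S_N|\le d^{-1/20}+\zeta\sin\phi.\tag{19}$$
Thus $T(\phi)=S_N(\phi)\sin(\phi/2)$ satisfies $|T|\le13+\zeta$ at these angles.

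Now $T$ is a trigonometric polynomial of degree at most $2N+1$ in $\phi/2$. Bernstein's inequality gives
$$\|T'\|_\infty\le(N+\tfrac12)\|T\|_\infty,\qquad\|T''\|_\infty\le(N+\tfrac12)^2\|T\|_\infty.$$
The function $|T|$ is even and $2\pi$-periodic. Every point of $[0,\pi]$ is within $\pi/J$ of a grid angle in $(0,\pi)$, and $J\ge2\pi(N+\frac12)$ because $N\le Cd^{a/2}$. Hence $\|T\|_\infty\le2(13+\zeta)$. Since $T(0)=T'(0)=0$, Taylor's theorem yields
$$|S_N(\phi)|\le CN^2(1+\zeta)\phi,\qquad0<\phi<\pi.\tag{20}$$

Fix a grid angle $\phi_*\in[\epsilon,2\epsilon]$ and put $D=D_{\phi_*}$. Then $g(\phi_*)\ge1/(160\epsilon)$. Let $\Pi(x)$ be the orthogonal projection onto the line spanned by $Dx$. For fixed $G$, its entries are our test functions.

The quantity $\frac12\|\Pi(X)-\Pi(Y)\|_{\rm F}^2$ is the squared sine of the angle between $DX$ and $DY$. On $\Omega$, (19) and (20) give
$$\tfrac12\|\Pi(X)-\Pi(Y)\|_{\rm F}^2\le\frac{|Dh|^2}{\max\{|D\hat Y|^2,\ s^2|D\hat X|^2\}}\le C\epsilon\,S(\phi_*)\le CN^2(1+\zeta)\epsilon^2.$$
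Off $\Omega$ it is at most one. Its mean is therefore at most $Cj^2/\kappa$, and the same bound holds conditionally on some $G\in\mathcal G$.

For this $G$, the variances of the entries of $\Pi(X)$ sum to $1-\|\mathbb E\Pi(X)\|_{\rm F}^2\ge1-\|\mathbb E\Pi(X)\|$. Typical points have $|Dx|^2\ge cd$, so
$$\|\mathbb E\Pi(X)\|\le d^{-1/10}+\frac{\|D\|^2\|H_G^{-1}\|}{cd}=o(1).\tag{21}$$
Summing the inequality that defines $\operatorname{Gap_R}$ over the entries of $\Pi$ proves the claim. ∎

*Proof of Proposition 13.* By passing to a subclass we may take $\kappa=2$, so that $\theta=0.1$. Apply Lemma 14 with $j=4$. Since $\rho\theta^2=10$, there is a universal $N$ for which, with $\beta=\theta^{2N}/2$, the event $\Omega\cap\{\rho^{-N}\|q\|_\rho\le\beta/4\}$ has probability at least $1/2$.

The matrix $\Phi=\Lambda_NR$ is real and symmetric, and $\|\Phi\|\le2$ on $\mathcal G$. On the event just defined, (16), (17) and typicality give
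$$(1+s^2)\big(\beta-d^{-1/10}-|\hat X^\top\Phi\hat Y|\big)\le h^\top\Phi h\le\beta/4+(1+s^2)d^{-1/20}.$$
Thus $|\hat X^\top\Phi\hat Y|\ge\beta/2$ on this event. Conditionally on some $G\in\mathcal G$, we obtain
$$\beta^2/8\le\mathbb E\big\langle\Phi\hat X\hat X^\top\Phi,\ \hat Y\hat Y^\top\big\rangle\le4\|P_{U_G}\|_0+4\|\mathbb E\hat Y\hat Y^\top\|.$$
The second inequality separates the covariance from the product of the means. The last term is $o(1)$, as in (21). ∎

### 5.2 A matching kernel

For $k<13d$, the second part of Theorem 2 follows by taking $k$ steps of RWM and using Andrieu et al. (2024, Theorem 1). The next proposition covers larger budgets.

The construction combines coordinatewise energy conservation (Itoh and Abe, 1988) with a random trajectory length (Bou-Rabee and Sanz-Serna, 2017). Symmetric sweeps are used to accelerate Gaussian sampling by Fox and Parker (2017). Randomization is used to control triangular truncation by Oswald and Zhou (2017).

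**Proposition 15.** *For each $N\ge2$ there is a gradient-free kernel with budget $6Nd+1$ which is $\pi_U$-reversible for all $U\in\mathcal U$ and satisfies $\operatorname{Gap_R}(P_U)\ge c\min\{1,N^2/\kappa\}$ for all $U\in\mathcal U_{\rm G}$.*

*Proof.* *Construction.* Draw a Haar-distributed orthonormal basis and use its coordinates. Let $\delta=(2L)^{-1/2}$. Given $x$ and $i$, let $\hat U$ be the quadratic interpolating $t\mapsto U(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_d)$ at $t=-1,0,1$. Define $\Psi_i$ on pairs $(x,v)\in\mathbb R^{2d}$ by changing only the $i$-th coordinates, according to
$$x_i'=x_i+\tfrac\delta2(v_i+v_i'),\qquad v_i'=v_i-\delta\,\hat U'\big(\tfrac12(x_i+x_i')\big).$$
Since $\hat U''>0$, this has a unique solution. With the other coordinates fixed, the map is affine with determinant one. Also, $\mathsf S\Psi_i\mathsf S=\Psi_i^{-1}$, where $\mathsf S(x,v)=(x,-v)$.

Put $\Psi=\Psi_d\cdots\Psi_1$ and $O=\Psi_1\cdots\Psi_d\Psi=\mathsf S\Psi^{-1}\mathsf S\Psi$. Draw $v\sim\mathcal N(0,I)$ and $n$ uniform on $\{1,\dots,N\}$. Propose $\mathsf SO^n(x,v)$, apply the Metropolis test for the energy $U(x)+|v|^2/2$, and discard $v$. The proposal is a volume-preserving involution, so the kernel is reversible (Tierney, 1998).

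*The Gaussian case.* Let $U(x)=x^\top Hx/2$. Each $\Psi_i$ is now linear and conserves the energy, so the proposal is always accepted.

In the coordinates $(H^{1/2}x,v)$, the matrix $O$ is orthogonal and $\mathsf SO\mathsf S=O^{-1}$. Thus $(O+O^{-1})/2$ is block diagonal, and its position block $Z$ is symmetric. The position block of $O^n$ equals that of $(O^n+O^{-n})/2$, which is $\cos(n\arccos Z)$.

Let $H_\triangle$ be the lower triangular part of $H$ with its diagonal halved, and let $(x',v')=\Psi(x,0)$. The update equations and the formula for $O$ give
$$(I+\tfrac12\delta^2H_\triangle)v'=-\delta Hx,\qquad\big\langle H^{1/2}x,(I-Z)H^{1/2}x\big\rangle=2|v'|^2.$$
Since $H_\triangle+H_\triangle^\top=H\succ0$, we have $|v'|^2\le\delta^2|Hx|^2\le x^\top Hx/2$.

By Lemma 17, $\|H_\triangle\|\le CL$ with probability at least $1/2$ over the basis. For such bases, $|v'|^2\ge c\,x^\top Hx/\kappa$ as well. The eigenvalues of $Z$ are then $\cos\vartheta_i$ with $c\kappa^{-1/2}\le\vartheta_i\le\pi/2$.

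Given such a basis, the kernel is diagonalized by products of Hermite polynomials in the eigenbasis of $Z$. Its eigenvalues are $N^{-1}\sum_{n=1}^N\prod_i\cos(n\vartheta_i)^{\alpha_i}$, indexed by multi-indices $\alpha$. Its gap is therefore at least
$$\min_i\frac1N\sum_{n=1}^N\big(1-|\cos n\vartheta_i|\big)\ge\min_i\frac1{2N}\sum_{n=1}^N\sin^2n\vartheta_i\ge c\min\{1,N^2/\kappa\}.$$
For the last step, keep the terms $n\le N/2$ if $N\vartheta_i\le\pi$. Otherwise use $|\sum_n\cos2n\vartheta_i|\le1/\sin\vartheta_i\le N/2$. Averaging the Dirichlet forms over bases loses at most a factor two. ∎

### 5.3 Discussion of the assumptions

The exponent $1/250$ and the universal constants have not been optimized, and the results describe orders of growth rather than useful numerical bounds. Some upper limit on $\kappa$ is necessary, because $d(d+1)/2$ values determine any member of $\mathcal U_{\rm G}$. For larger $\kappa$, Theorem 1 and Theorem 2(1) still hold with $\kappa$ replaced by $d^{1/250}$, by passing to a subclass.

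Theorem 2 concerns kernels on $\mathbb R^d$ with a deterministic cap on the number of evaluations. Chains which carry momenta, other walkers or tuning parameters between steps are covered by Theorem 1 only.

On the full class $\mathcal U$, we have determined the order of the evaluation complexity for fixed $\kappa\ge2$. We have also determined the order of the best gap for $k\le d$ under Assumption 7. For growing $\kappa$ in Theorem 1, and for $k\gg d$ in Theorem 2, the matching algorithms are analysed only on Gaussians.

## Appendix A. Notation

- $|\cdot|$ is the Euclidean norm, and $\hat x=x/|x|$.
- For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{Tr}(A^*B)$.
- For a random scalar or matrix, $\|Z\|_2=(\mathbb E\|Z\|_{\rm F}^2)^{1/2}$.
- ${\rm L}_0^2(\pi)$ is the space of square-integrable functions with mean zero.
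- $f\asymp g$ means $cg\le f\le Cg$.

## Appendix B. Additional proofs

**Lemma 16.** *Under Assumption 7, let $u$ be a fixed unit vector, $G_0\sim{\rm GOE}$ and $|\theta'-\theta|\le2d^{-1/10}$. Then $G_0+\theta'uu^\top\in\mathcal G$ with probability $1-o(1)$.*

*Proof.* Work on the event in (1) for $G_0$. By interlacing, the perturbation changes $\operatorname{dist}$ by at most $1/d$. It does not decrease the least eigenvalue. With $\lambda_*=2+\epsilon^2/2$, the largest eigenvalue stays below $\lambda_*$ provided that
$$\theta'\,u^\top(\lambda_*-G_0)^{-1}u<1.$$

Given the eigenvalues of $G_0$, the vector $u$ is uniformly distributed in its eigenbasis. The quadratic form thus has conditional variance at most $C\epsilon^{-4}/d$. Its conditional mean is at most
$$\int\frac{{\rm d}\mu_{\rm sc}(\lambda)}{2-\lambda}+C\epsilon^{-2}d^{-1/2}=1+C\epsilon^{-2}d^{-1/2}.$$
It is therefore at most $1+d^{-1/4}$ with probability $1-o(1)$. This suffices because $\theta'\le1-\epsilon/2$. ∎

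**Lemma 17.** *Let $H$ be a fixed symmetric matrix with $\|H\|\le L$, written in a Haar-distributed basis. Then $\mathbb E\|H_\triangle\|\le CL$.*

*Proof.* The diagonal contributes at most $L/2$. Bisect the index set recursively. The strictly lower triangular part is then a sum over levels $l=1,\dots,\lceil\log_2d\rceil$. Level $l$ is a direct sum of at most $d$ blocks. Each block has disjoint row and column sets of size at most $b_l=\lceil d2^{-l}\rceil$.

For fixed orthogonal unit coefficient vectors $u,v$, the variable $u^\top Hv$ is centred and sub-Gaussian with variance proxy $L^2/(d-1)$. Indeed, given the image of $v$ under the random rotation, the image of $u$ is uniform on the unit sphere of its orthogonal complement.

The norm of a block is at most twice the maximum of $|u^\top Hv|$ over two $1/4$-nets, each of size at most $9^{b_l}$. The expected norm of level $l$ is consequently at most
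$$CL\sqrt{(b_l+\log d)/d}\le CL\big(2^{-l/2}+\sqrt{(\log d)/d}\big).$$
Summing over $l$ completes the proof. ∎
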